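\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ty}{\theta_{\textnormal{y}}^S}
\newcommand{\tx}{\theta_{\textnormal{x}}^S}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{center}
{\Large\bf Estimation after selection from bivariate normal populations: when a concomitant variable removes the winner's curse}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\pi_1,\dots,\pi_k$ be independent bivariate normal populations with a common known covariance matrix. The population with the largest $X$-observation is selected, and its $Y$-mean $\ty$ is to be estimated. The natural estimator can have a selection bias of order $\sqrt{\log k}$. Suppose only that the $X$-means and the $Y$-means are in the same unknown order. We show that the minimax risk, under squared error or LINEX loss, stays bounded as $k\to\infty$ if and only if the correlation $\rho$ of the errors is not positive. For $\rho\le0$, an explicit estimator based on two counts is as accurate, up to an absolute constant, as if no selection had taken place. For $\rho>0$, we find the minimax LINEX risk with its exact asymptotic constant. More generally, the minimax squared error risk is determined up to absolute constants for every unbounded one-sided modulus linking the $X$-means to the residual $Y$-means. For $\rho\neq0$ it is bounded exactly when the modulus grows at most quadratically. Finally, we give an estimator that needs no knowledge of the link, and show that its logarithmic cost of adaptation is unavoidable.
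\end{abstract}

\section{Introduction.}

An experimenter who picks the best looking of $k$ treatments usually also wants to report how good it is. The data that decided the choice overstate the answer, and the overstatement grows with $k$. This is the winner's curse. It also affects any other measurement whose error is correlated with that of the selection variable. For example, a dose may be chosen by a biomarker and assessed by a clinical outcome. Estimation of a selected normal mean has been studied by Putter and Rubinstein (1968), Dahiya (1974) and Cohen and Sackrowitz (1982), among many others. Selection through an associated variable was studied by Yeo and David (1984).

Let $(X_i,Y_i)^\intercal$, $i=1,\dots,k$, $k\ge2$, be independent bivariate normal vectors with unknown means $(\theta_x^{(i)},\theta_y^{(i)})^\intercal$ and a common known positive definite covariance matrix. We choose units so that both variances are one, and write $\rho$ for the correlation. The natural rule selects the index $I$ of the largest $X_i$. The selected means are $\tx=\theta_x^{(I)}$ and $\ty=\theta_y^{(I)}$. We estimate $\ty$ under squared error loss and under the LINEX loss (see Zellner (1986))
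\begin{equation}\label{linex}
L(\delta,\theta)=e^{a(\delta-\theta)}-a(\delta-\theta)-1,\qquad a\ne0 .
\end{equation}
The corresponding minimax risks over a parameter set $\Theta$, among all estimators, are denoted by $\M(\Theta)$ and $\M_a(\Theta)$.

For $k=2$, this problem was treated by Mohammadi and Towhidi (2017) under squared error loss, and by Arshad, Abdalghani and Meena (2019) under (\ref{linex}). The latter authors derive improvements on $Y_I$ whose form depends on the sign of $\rho$. Their Lemmas 2 and 3 take the difference of the two mean vectors to have both coordinates of the same sign. Their improvements therefore concern the case $k=2$ of the space of \emph{concordant} means,
\[
\Theta_k^+=\Big\{\boldsymbol\theta:\ \big(\theta_x^{(i)}-\theta_x^{(j)}\big)\big(\theta_y^{(i)}-\theta_y^{(j)}\big)\ge0\ \text{ for all } i,j\Big\}.
\]
Concordance is what justifies selecting on $X$ when $Y$ is of interest. It specifies neither the order of the populations nor the function linking the two means, and it allows all $k$ populations to be tied. We ask whether it allows the effect of selection to be removed, in the sense that the risk does not grow with $k$.

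The answer depends only on the sign of $\rho$. Theorem \ref{thm-conc} shows that, for every $a\neq0$,
\[
\sup_k\M_a(\Theta_k^+)<\infty\ \ \text{if }\rho\le0,\qquad
\M_a(\Theta_k^+)\sim|a|\rho\sqrt{2\log k}\ \ \text{if }\rho>0 .
\]
Under squared error loss the two orders are $1$ and $\log k$. For $\rho\le0$ we also obtain confidence intervals whose length does not depend on $k$. These facts belong to a general result, Theorem \ref{thm-rate}, which gives a necessary and sufficient condition on the link between the means for the risk to be bounded.

Earlier work on the worst case has mostly left the means unrestricted. In the univariate problem, Sackrowitz and Samuel-Cahn (1986) showed that the largest observation is not minimax for $k\ge3$. Andrews, Kitagawa and McCloskey (2024) give conditional and hybrid inference in a model that contains ours. The intervals of Zrnic and Fithian (2024) and of the preprint arXiv:2612.38403 become shorter when few populations are plausible winners. Our bounds hold however many populations are plausible winners. Empirical Bayes corrections (Efron (2011)), including those with covariates (Ignatiadis and Wager (2019)), treat the means as a sample from a distribution, and so does regression with errors in variables (Fan and Truong (1993)). Here the means are arbitrary fixed points, and the risk is that of one population at the edge of the data.

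The following notation is used throughout. Put $\bar\rho=\sqrt{1-\rho^2}$ and
\[
W_i=\frac{Y_i-\rho X_i}{\bar\rho},\qquad \mu_i=\theta_x^{(i)},\qquad
\omega_i=\frac{\theta_y^{(i)}-\rho\theta_x^{(i)}}{\bar\rho}.
\]
The $2k$ errors $\eps_i=X_i-\mu_i$ and $\eta_i=W_i-\omega_i$ are independent $N(0,1)$ variables. Hence $\eta_I$ is $N(0,1)$ and independent of $(X_1,\dots,X_k)$, and
\begin{equation}\label{decomp}
\ty=\rho\mu_I+\bar\rho\,\omega_I,\qquad Y_I-\ty=\rho\eps_I+\bar\rho\,\eta_I .
\end{equation}
Let $b=b_k=\sqrt{2\log k}$, and let $*$ be an index with the largest $\mu_i$. Then
\begin{equation}\label{basic}
\eps_*\le\eps_I\le\max_j\eps_j,\qquad P\big(\max_j\eps_j>b+u\big)\le e^{-u^2/2}\quad(u\ge0).
\end{equation}
We write $\phi$, $\Phi$ and $\Pb=1-\Phi$ for the standard normal density, distribution function and tail, and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

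The estimators are introduced in Section 2, and matching lower bounds are proved in Section 3. Section 4 treats concordant means and Section 5 treats adaptation. The risks are compared in Section 6.

\section{Estimators of $\ty$}

By (\ref{decomp}), the task is to predict the error $\eps_I$ of the winner. Fix $h>0$. Among the populations whose residual exceeds that of the winner, count those in two adjacent bins just below $X_I$:
\begin{align*}
N&=\#\{j:\ W_j>W_I,\ \ X_I-h<X_j\le X_I\},\\
N'&=\#\{j:\ W_j>W_I,\ \ X_I-2h<X_j\le X_I-h\}.
\end{align*}
Define
\begin{equation}\label{est}
\hat\eps_h=\frac1h\log\frac{1+N'}{1+N},\qquad \delta_h=Y_I-\rho\,\hat\eps_h .
\end{equation}
The corresponding estimator of $\tx$ is $X_I-\hat\eps_h$. The ratio in (\ref{est}) is a local, finite difference form of Tweedie's formula (Robbins (1956), Efron (2011)). The condition $W_j>W_I$ screens out populations whose $X$-means lie far below that of the winner.

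The following lemma shows that the winner rarely comes from a thinly represented part of the configuration. It makes no assumption on the means. Put $\lambda_j(x)=\phi(x-\mu_j)/\Phi(x-\mu_j)$. Divide the indices into blocks
\[
B_n=\{j:\ n\le h(\mu_*-\mu_j)<n+1\},\qquad n=0,1,\dots,
\]
and let $n(i)$ be the number of the block containing $i$. Define the following functions of $x$:
\[
\Lambda_n=\sum_{j\in B_n}\lambda_j,\qquad
V_i=\sum_{j\in B_{n(i)},\ \omega_j\ge\omega_i}\lambda_j,\qquad
T_i=\sum_{j=1}^k\lambda_j\,e^{-h|\mu_i-\mu_j|/2}.
\]
They satisfy $T_i\ge e^{-1/2}\Lambda_{n(i)}\ge e^{-1/2}V_i$. When the index is $I$ or $n(I)$, they are evaluated at $x=X_I$.

\begin{lemma}\label{lem-win}
(i) $E(T_I/V_I)^{1/2}\le C$.

\noindent(ii) There is a function $\Xi\ge1$ of $(X_1,\dots,X_k)$ with $E\,\Xi^{1/2}\le C$ such that
\[
h\Lambda_{n(I)}\ge e^{-n(I)/2}/\Xi\qquad\text{whenever } h\eps_I\ge2 .
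\]
\end{lemma}

\begin{proof}
(i) The pair $(I,X_I)$ has density $\lambda_i(x)\prod_j\Phi(x-\mu_j)$. Thus $P(I=i\mid X_I=x)=\lambda_i/\sum_n\Lambda_n$. List a block in decreasing order of $\omega$. Then $V_i$ is at least the partial sum of the $\lambda_j$ up to and including $i$, so
\[
\sum_{i\in B_n}\lambda_iV_i^{-1/2}\le\int_0^{\Lambda_n}v^{-1/2}\,dv=2\Lambda_n^{1/2}.
\]
For $i\in B_n$ we have $T_i\le\tilde\Lambda_n:=e^{1/2}\sum_m\Lambda_me^{-|m-n|/2}$, and $\sum_n\tilde\Lambda_n\le C\sum_n\Lambda_n$. By the Cauchy--Schwarz inequality,
\[
\sum_i\lambda_i(T_i/V_i)^{1/2}\le2\sum_n(\Lambda_n\tilde\Lambda_n)^{1/2}\le C\sum_n\Lambda_n .
\]
This proves (i), conditionally on $X_I=x$.

(ii) For a nonempty block, let $G_n(x)=P(\max_{j\in B_n}X_j>x)$ and $\xi_n=G_n(\max_{j\in B_n}X_j)$. Each $\xi_n$ is uniform on $(0,1)$. Put $\Xi=\max_ne^{-n/2}/\xi_n$. Then $\Xi\ge1$ because $B_0$ is nonempty, and $E\,\Xi^{1/2}\le2\sum_ne^{-n/4}$. Suppose that $I\in B_n$ and $h\eps_I\ge2$. Every $j\in B_n$ then has $X_I-\mu_j\ge1/h$, so that
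\[
\Pb(X_I-\mu_j)\le h\,\phi(X_I-\mu_j)\le h\lambda_j(X_I).
\]
Summing over the block gives $\xi_n=G_n(X_I)\le h\Lambda_n(X_I)$.
\end{proof}

The next theorem is the basic risk bound. The number of populations does not appear in it.

\begin{theorem}\label{thm-main}
Let $k\geq1$, $h>0$ and $A\ge0$. Suppose that
\begin{equation}\label{cond}
h(\mu_i-\mu_j)\le A+\tfrac1{12}(\omega_i-\omega_j)_+^2\qquad\text{for all } i,j .
\end{equation}
Then
\[
E\exp\Big\{\frac h6\,|\hat\eps_h-\eps_I|\Big\}\le C\,e^{(A+h^2)/2}.
\]
\end{theorem}

\begin{proof}
Condition on $I=i$, $X_I=x$ and $\eta_I=\eta$. The variables $X_j,W_j$, $j\ne i$, are then independent, with $X_j$ truncated to $(-\infty,x)$ and the law of $W_j$ unchanged. Put
\[
D_j=x-\mu_j,\qquad K_j=\Pb(\omega_i-\omega_j+\eta),\qquad g(D)=\int_0^he^{uD-u^2/2}\,du,
\]
so that $D_i=\eps_I$. Population $j\ne i$ is counted in $N$ and in $N'$ with the respective probabilities
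\[
p_j=K_j\int_0^h\frac{\phi(D_j-u)}{\Phi(D_j)}\,du=\lambda_jg(D_j)K_j,\qquad
p_j'=K_j\int_0^h\frac{\phi(D_j-u-h)}{\Phi(D_j)}\,du .
\]
We use the same formulas to define $p_i,p_i'\in[0,1]$. Since $\phi(v-h)/\phi(v)=e^{hv-h^2/2}$,
\begin{equation}\label{tilt}
e^{hD_j-3h^2/2}\,p_j\le p_j'\le e^{hD_j}p_j .
\end{equation}

\emph{Step 1: from counts to their means.} Let $m=\sum_jp_j$ and $m'=\sum_jp_j'$, both sums including $j=i$. Conditionally, $E(1+N)\le1+m$ and
\[
E\frac1{1+N}=\int_0^1\prod_{j\ne i}(1-p_ju)\,du\le\int_0^1e^{-(m-1)u}\,du\le\frac{2e}{1+m}.
\]
The same bounds hold for $N'$ and $m'$. Put $R=e^{-hD_i}(1+m')/(1+m)$. The Cauchy--Schwarz inequality bounds the conditional mean of $e^{\pm h(\hat\eps_h-\eps_I)/2}$ by $\sqrt{2e}\,R^{\pm1/2}$. By Jensen's inequality,
\begin{equation}\label{reduce}
E\,e^{h|\hat\eps_h-\eps_I|/6}\le C\,E\max(R,1/R)^{1/6}.
\end{equation}

\emph{Step 2: bounds on $m$ and $m'$.} The derivative $(\log g)'(D)$ is the mean of the $N(D,1)$ law truncated to $[0,h]$. It lies in $[0,h]$, and it is at least $h/2$ when $D\ge h/2$. Put $\Delta=(h/2+\mu_*-x)_+$, so that $D_j\ge h/2-\Delta$ for every $j$. Let $z_j=h(D_j-D_i)=h(\mu_i-\mu_j)$.

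If $z_j\le0$, the part of $[D_j,D_i]$ below $h/2$ has length at most $\Delta$. Therefore $g(D_j)\le g(D_i)e^{z_j/2+h\Delta/2}$.

If $z_j>0$, then $g(D_j)\le g(D_i)e^{z_j}$. Put $t=(\omega_i-\omega_j)_+$. The inequalities $\Pb(v)\le e^{-v_+^2/2}$ and $t^2\le2(t+\eta)_+^2+2\eta^2$, followed by (\ref{cond}), give
\[
K_j\le e^{\eta^2/2-t^2/4}\le e^{\eta^2/2+3A-3z_j}.
\]
Combining the two cases with (\ref{tilt}), we get
\begin{equation}\label{up}
\max\big(m,\ e^{-hD_i}m'\big)\le g(D_i)\,T_i\,e^{3A+\eta^2/2+h\Delta/2}.
\end{equation}
For a lower bound, keep only the indices that occur in $V_i$. They have $|z_j|<1$ and $K_j\ge\Pb(\eta)$, so
\begin{equation}\label{low}
\min\big(m,\ e^{-hD_i}m'\big)\ge g(D_i)\,V_i\,\Pb(\eta)\,e^{-2-3h^2/2}.
\end{equation}

\emph{Step 3: bounds on $R$.} We have
\[
R\le e^{h\Delta}+\frac{e^{-hD_i}m'}{m},\qquad
\frac1R\le\min\Big(e^{hD_i},\frac1{e^{-hD_i}m'}\Big)+\frac m{e^{-hD_i}m'} .
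\]
The last term of each bound is controlled by (\ref{up}) and (\ref{low}). The minimum is at most $e^2$ if $hD_i<2$. Suppose that $hD_i\ge2$. Jensen's inequality gives $g(D)\ge he^{hD/2-h^2/6}$, and $hD_i\ge n(i)-h\Delta$. Lemma \ref{lem-win}(ii) now yields
\[
g(D_i)\,T_i\ge e^{-1/2-h\Delta/2-h^2/6}/\Xi ,
\]
which together with (\ref{low}) bounds $1/(e^{-hD_i}m')$. In all cases,
\[
\max(R,1/R)\le C\,e^{3A+2h^2}\;\frac{e^{\eta_I^2/2}}{\Pb(\eta_I)}\;e^{h\Delta}\;\Xi\;\frac{T_I}{V_I}.
\]
The factor involving $\eta_I$ is independent of the others and has a finite moment of order $1/6$. Since $\Delta\le h/2+|\eps_*|$, we have $Ee^{h\Delta/2}\le2e^{3h^2/8}$. Take sixth roots and apply H\"older's inequality, with exponents $3,3,3$, to the last three factors. Lemma \ref{lem-win} and (\ref{reduce}) give the result.
\end{proof}

\section{Some Minimaxity Results}

Let $\psi:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\psi(t)\to\infty$ as $t\to\infty$. Define
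\begin{gather*}
\Theta_k(\psi)=\big\{\boldsymbol\theta:\ \mu_i-\mu_j\le\psi\big((\omega_i-\omega_j)_+\big)\ \text{ for all } i,j\big\},\\
\kappa_k(\psi)=\sup_{t\ge0}\frac{\min\{\psi(t),\,b_k\}}{1+t^2}.
\end{gather*}
Thus a large lead in the $X$-mean must be accompanied by a lead in the residual mean. The choice $\psi\equiv\infty$ imposes no restriction. We show that $\kappa_k(\psi)$ determines the minimax risk.

For the lower bounds we hide a small group of populations under a large one, so that only its top observation can be seen. Sparse mixtures of this kind are familiar from Ingster (1997) and Donoho and Jin (2004), and we compare them by Le Cam's two-point method.

Let $r\ge1$, $8r\le s\le b/2$ and $t\ge0$. Put $n=\lceil1/\Pb(s)\rceil$. Then $n\le k$ and $1\le n\Pb(s)\le2$. Give the last $k-n$ populations the means $(\mu,\omega)=(-M,-M')$. Here $M'\geq 0$ is arbitrary, and $M>0$ is so large that with probability at least $1/2$ all their $X$-observations are negative. We call these populations the padding.

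For $q\in\{r,2r\}$, let $\Pi_q$ be the following prior. Each of the first $n$ populations is independently \emph{raised} to $(s-q,t)$ with probability $p_q=1/\{n\Pb(q)\}$, and otherwise has means $(0,0)$. For a set $F$ of data, let $Q_q(F)$ be the probability under $\Pi_q$ that the data lie in $F$ and the winner is a raised population. Let $Q_0(F)$ be the probability, when no population is raised, that the data lie in $F$ and $I\le n$.

\begin{lemma}\label{lem-low}
For each $H>0$ there are $s_H,c_H>0$ with the following property. If $s\ge s_H$ and $rt^2\le Hs$, there are measures $\nu$ and $\nu'$, each of total mass at least $c_H$, such that

\noindent(i) $\nu\le Q_r$ and $\nu\le Q_{2r}$;

\noindent(ii) $\nu'\le Q_r$ and $\nu'\le e^{s/r+t^2}Q_0$.
\end{lemma}

\begin{proof}
We may ignore the padding, since restricting its $X$-observations to be negative at most halves the masses. One pair $(X,W)$ has density $f_0(x,w)=\phi(x)\phi(w)$ if it is not raised, and $g_q(x,w)=\phi(x-s+q)\phi(w-t)$ if it is. Under $\Pi_q$ its density is $f_q=(1-p_q)f_0+p_qg_q$. We use $v\le\phi(v)/\Pb(v)\le2v$ for $v\ge1$, which gives $n\phi(s)\ge s\ge2q$. At $x=s+u$,
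\begin{equation}\label{dens}
np_qg_q=\frac{\phi(q)}{\Pb(q)}\,e^{-qu-u^2/2}\phi(w-t),\qquad
\ell_q:=\frac{p_qg_q}{f_0}\le e^{(s-q)u+tw-t^2/2}.
\end{equation}

Let $\gamma=2q/(s-q)$, so that $\gamma\le\min(1,6r/s)$. We have
\[
\big(\sqrt{1-p_q+\ell_q}-1\big)^2\le p_q^2+\min(\ell_q,\ell_q^2)\le p_q^2+\ell_q^{1+\gamma}
\]
and $np_q^2\le\Pb(s)/\Pb(s/4)^2\le C$. By (\ref{dens}),
\[
n\int_{x\le s}\big(\sqrt{f_q}-\sqrt{f_0}\big)^2
\le C+e^{\gamma t^2}\int_{-\infty}^02q\,e^{qu}\,du\le C+2e^{6H}.
\]
Each of $f_0,f_r,f_{2r}$ gives mass at most $3/n$ to $\{x>s\}$. Let $f$ and $f'$ be the restrictions of any two of them to $\{x\le s\}$. It follows that $\int\sqrt{ff'}\ge1-C_H/n$, where $C_H$ depends only on $H$. Choose $s_H$ so that $C_H/n\le1/2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{aff}
\int\min\big(f^{\otimes(n-1)},f'^{\otimes(n-1)}\big)\ge\frac12\Big(\int\sqrt{ff'}\Big)^{2(n-1)}\ge\frac12e^{-4C_H}.
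\end{equation}

The rectangle $U=\{0<x-s<1/r,\ |w-t|\le1\}$ has area $2/r$. On $U$, (\ref{dens}) shows that each of $p_rg_r$, $p_{2r}g_{2r}$ and $e^{s/r+t^2}f_0$ is at least $cr/n$. Writing $z_j=(x_j,w_j)$, consider the measure with density
\[
\sum_{i=1}^n\frac{cr}n\,1_U(z_i)\,\min\Big(\prod_{j\ne i}f(z_j),\ \prod_{j\ne i}f'(z_j)\Big).
\]
The $i$th term is supported where $i$ is the winner. By (\ref{aff}), the total mass is at least $ce^{-4C_H}$. The pair $f_r,f_{2r}$ gives $\nu$, and the pair $f_r,f_0$ gives $\nu'$.
\end{proof}

The value of $\ty$ is $\tau_q=\rho(s-q)+\bar\rho t$ under $Q_q$, and $0$ under $Q_0$. Let $\mathcal B_q$ be the Bayes squared error risk of an estimator under $\Pi_q$, and let $\mathcal B_0$ be its risk when no population is raised. Since $(\delta-\tau)^2+(\delta-\tau')^2\ge(\tau-\tau')^2/2$, the lemma gives
\begin{equation}\label{two}
\mathcal B_r+\mathcal B_{2r}\ge\tfrac12c_H\rho^2r^2,\qquad
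\mathcal B_r+e^{s/r+t^2}\mathcal B_0\ge\tfrac12c_H\tau_r^2 .
\end{equation}
If $s\le\psi(t)$ and $M'$ is so large that $\psi(M')\ge M+s$, all the configurations involved belong to $\Theta_k(\psi)$.

\begin{theorem}\label{thm-rate}
(i) For every $k$, $\rho$ and $\psi$, with $\kappa=\kappa_k(\psi)$,
\[
c\,(1+\rho^2\kappa^2)\le\M(\Theta_k(\psi))\le C\,(1+\rho^2\kappa^2).
\]
The upper bound is attained by $\delta_h$ with $h=1/\{48(1+\kappa)\}$. For the estimation of $\tx$, the same bounds hold with $\rho^2$ replaced by $1$.

\noindent(ii) Let $\rho\ne0$. Then $\sup_k\M(\Theta_k(\psi))<\infty$ if and only if $\psi(t)=O(t^2)$ as $t\to\infty$.

\noindent(iii) Let $\rho\ne0$. Then $\sup_k\M_a(\Theta_k(\psi))<\infty$ for every $a\ne0$ if and only if $\psi(t)=o(t^2)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
(i) Call $j$ remote if $\mu_*-\mu_j>4b$. For populations that are not remote, with $t=(\omega_i-\omega_j)_+$,
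\[
\mu_i-\mu_j\le\min\{\psi(t),4b\}\le4\kappa(1+t^2).
\]
These populations therefore satisfy (\ref{cond}) with $A=1/12$. Let $F$ be the event that $X_j\ge X_*-2$ for some remote $j$. Since $b\ge1$, we have $P(F)\le k\Pb(\sqrt2\,b)\le1/k$. Outside $F$, deleting the remote populations changes neither $I$ nor $\hat\eps_h$. By Theorem \ref{thm-main}, the complement of $F$ contributes at most $C/h^2$ to $E(\hat\eps_h-\eps_I)^2$. So does $F$, because $|\hat\eps_h|\le h^{-1}\log k$ and $E\eps_I^21_F\le\{3kP(F)\}^{1/2}$. Thus $E(\hat\eps_h-\eps_I)^2\le C(1+\kappa)^2$, and (\ref{decomp}) gives the upper bounds.

For the lower bound, choose $t$ such that $s:=\frac12\min\{\psi(t),b\}\ge\kappa(1+t^2)/4$. Put $r=s/\{8(1+t^2)\}\ge\kappa/32$. If $\kappa$ exceeds a suitable absolute constant, Lemma \ref{lem-low} applies with $H=1$, and (\ref{two}) gives $\M\ge c\rho^2\kappa^2$.

It remains to show that $\M\ge c$. Give one population the means $(\mu,\omega)=(0,0)$ or $(\rho,\bar\rho)$, and treat all the others as padding with $M\to\infty$. The two mean vectors are at distance one, and their $Y$-means differ by one. The two-point inequality gives $\M\ge c$. For $\tx$, use $(0,0)$ and $(1,0)$ here, and note that the values of $\tx$ under $Q_r$ and $Q_{2r}$ differ by $r$.

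(ii) This follows from (i), because $\kappa_k(\psi)$ increases to $\sup_t\psi(t)/(1+t^2)$.

(iii) Suppose that $\psi(t)=o(t^2)$, and take $h=12|a\rho|$. Condition (\ref{cond}) holds with the finite constant $A=\sup_t\{h\psi(t)-t^2/12\}$. By (\ref{decomp}), the Cauchy--Schwarz inequality and Theorem \ref{thm-main},
\begin{equation}\label{linexbound}
E\,e^{|a||\delta_h-\ty|}\le\big(Ee^{h|\hat\eps_h-\eps_I|/6}\big)^{1/2}\big(Ee^{2|a||\eta_I|}\big)^{1/2}\le Ce^{(A+h^2)/4+a^2}.
\end{equation}
This bounds the LINEX risk, since $e^v-v-1\le e^{|v|}$.

Otherwise there are $\gamma>0$ and arbitrarily large $t$ with $\psi(t)\ge\gamma t^2$. Apply Lemma \ref{lem-low}(ii) with $s=\gamma t^2$, $r=1$, $H=1/\gamma$ and $k$ large enough. It gives $\nu'\le Q_1$ and $\nu'\le e^{(1+H)s}Q_0$. Choose $a$ with $a\rho=4(1+H)$, and put $v=a\tau_1/2$. Then $v\sim2(1+H)s$ as $t\to\infty$. Where $a\delta\le v$, the loss under $Q_1$ is at least $v-1$. Where $a\delta>v$, the loss under $Q_0$ is at least $e^v-v-1$. The two risks therefore sum to at least
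\[
c_H\min\big\{v-1,\ e^{-(1+H)s}(e^v-v-1)\big\},
\]
which tends to infinity with $t$.
\end{proof}

\begin{remark}
Let $\rho=0$ and $\theta_y^{(i)}=f(\theta_x^{(i)})$, where $f$ is unknown and $f'\ge1/\beta>0$. Taking $\psi(t)=\beta t$, we see that $\tx$ can be estimated with mean squared error at most $C(1+\beta^2)$. So an independent measurement of an unknown, steadily increasing function of the means can take the place of a replication of the experiment.
\end{remark}

\begin{remark}
The restriction has to be one-sided. Under the condition $|\mu_i-\mu_j|\le|\omega_i-\omega_j|$ alone, the minimax risk is still at least $c\rho^2\log k$. To see this, take the priors above with $t=M'=0$, and add the known constant $i(M+b)$ to $\omega_i$.
\end{remark}

\section{Some Results for Concordant Means}

We now return to $\Theta_k^+$. For $\rho=0$ we put $\delta_0=Y_I$.

\begin{theorem}\label{thm-conc}
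(i) Let $\rho\le0$, $v>0$ and $h=12v|\rho|$. For every $k$ and every $\boldsymbol\theta\in\Theta_k^+$,
\begin{equation}\label{subg}
E\,e^{v|\delta_h-\ty|}\le C\,e^{109v^2}.
\end{equation}
Consequently $\M(\Theta_k^+)\le C$ and $\M_a(\Theta_k^+)\le Ce^{109a^2}$. For each $\alpha\in(0,1)$, there is an interval of length $C\sqrt{\log(2/\alpha)}$ that covers $\ty$ with probability at least $1-\alpha$ throughout $\Theta_k^+$.

\noindent(ii) Let $\rho>0$. Then $c(1+\rho^2\log k)\le\M(\Theta_k^+)\le C(1+\rho^2\log k)$, and for every $a\ne0$,
\[
\lim_{k\to\infty}\frac{\M_a(\Theta_k^+)}{\sqrt{2\log k}}=|a\rho| .
\]
The same statements hold on the unrestricted parameter space for every $\rho\ne0$.
\end{theorem}

\begin{proof}
(i) For $\rho=0$ the error is $\eta_I$, and the claim is clear. For $\rho<0$, concordance says that $\rho(\mu_i-\mu_j)+\bar\rho(\omega_i-\omega_j)\ge0$ whenever $\mu_i>\mu_j$. Hence $\Theta_k^+=\Theta_k(\psi)$ with $\psi(t)=\beta t$ and $\beta=\bar\rho/|\rho|$. Since $h\beta t\le3h^2\beta^2+t^2/12$, condition (\ref{cond}) holds with $A=3h^2\beta^2$. Then
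\[
A+h^2=144v^2(3\bar\rho^2+\rho^2)\le432v^2,
\]
and (\ref{linexbound}) gives (\ref{subg}). The choices $v=1$ and $v=|a|$ bound the two risks. The interval follows from Markov's inequality with $v=\sqrt{\log(2/\alpha)}$.

(ii) Changing the signs of $Y$ and $a$ reduces the unrestricted case to $\rho>0$. We prove the upper bounds without restriction and the lower bounds on $\Theta_k^+$. Every configuration with all $\omega_i=0$ is concordant, since it has $\theta_y^{(i)}=\rho\theta_x^{(i)}$. The squared error statement is Theorem \ref{thm-rate}(i) with $\psi\equiv\infty$. Its lower bound can be proved with $t=M'=0$, and then uses only concordant configurations.

For LINEX loss, use $Y_I-\rho b$ if $a>0$, and $Y_I$ if $a<0$. By (\ref{decomp}) and (\ref{basic}), the exponential term of the loss has a mean bounded in $k$, and the linear term has mean at most $|a|\rho b+O(1)$. This proves the upper bound.

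For the lower bound, it is enough to consider estimators $\delta$ with maximum risk $O(b)$. Fix $\gamma\in(0,\rho)$. Let all $\omega_i=0$, and let $P_0$ be the law of the data when also all $\mu_i=0$.

\emph{Case $a<0$.} Choose one population uniformly at random and give it $\mu_i=b$. On the event that it wins, $\ty=\rho b$, and the data have density $k^{-1}e^{bX_I-b^2/2}=e^{b(X_I-b)}$ with respect to $P_0$. This density is at least $b^{-2}$ with $P_0$-probability tending to one, because $k\Pb(b-2b^{-1}\log b)\to\infty$. The bound on the Bayes risk therefore implies
\[
P_0\{\delta<(\rho-\gamma)b\}\le o(1)+O\big(b^3e^{-|a|\gamma b}\big)\longrightarrow0 .
\]
Hence the risk under $P_0$ is at least $(1-o(1))|a|(\rho-\gamma)b$.

\emph{Case $a>0$.} Define $s$ by $k\Pb(s)=1$, so that $s\sim b$. Put $q=\sqrt b$ and $p=b^{1/4}/\{k\Pb(q)\}$. Raise each population independently to $\mu_i=s-q$ with probability $p$, and let $P_1$ be the resulting law of the data. Let $g(x)=\phi(x-s+q)$ and $\ell=pg/\phi$. As in (\ref{dens}), for large $k$ and $x=s+u$,
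\[
kp\,g(x)=b^{1/4}\frac{\phi(q)}{\Pb(q)}e^{-qu-u^2/2},\qquad \ell(x)\le e^{(s-q)u}.
\]
The expected number of unraised populations with $X_i>s+1/q$ is at most $e^{-s/q}\to0$. The number of raised ones with $X_i>s+1/q$ is binomial with mean at least $cb^{1/4}$. So the winner is raised with probability tending to one.

Jensen's inequality gives $\int\phi\log(1-p+\ell)\le0$. The Kullback--Leibler divergence therefore satisfies
\[
\mathrm{KL}(P_1,P_0)\le kp\int g\log(1+\ell)\le2b^{1/4}\int_{\mathbb R}qe^{-qu}\log\big(1+e^{(s-q)u}\big)\,du=O(b^{3/4}).
\]
Let $F=\{\delta>\gamma b\}$. The bound on the risk under $P_0$ gives $P_0(F)=O(be^{-a\gamma b})$. The data processing inequality gives
\[
P_1(F)\log\{1/P_0(F)\}\le\mathrm{KL}(P_1,P_0)+\log2,
\]
so $P_1(F)\to0$. Thus $\ty-\delta\ge\rho(s-q)-\gamma b$ with probability tending to one, and the Bayes risk is at least $(1-o(1))a(\rho-\gamma)b$.

In both cases, letting $\gamma\downarrow0$ completes the proof.
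\end{proof}

\begin{remark}
If the two sets of means are in opposite orders, replace $Y$ by $-Y$. The minimax risk is then bounded if and only if $\rho\ge0$. Oppositely ordered sample means with a positive correlation are the pattern seen in the poultry feed data of Arshad et al.\ (2019).
\end{remark}

\section{Some Results of Adaptive Estimation}

The width $h$ in Theorem \ref{thm-rate} depends on $\psi$. We now give an estimator that uses no information about the means. For any configuration, put
\[
\kappa(\boldsymbol\theta)=\max_{i,j}\frac{\mu_i-\mu_j}{1+(\omega_i-\omega_j)_+^2}.
\]
We use the method of Lepski (1990), in the interval form of Goldenshluger and Nemirovski (1997). The lower bound follows the constrained risk idea of Brown and Low (1996).

For $l=1,2,\dots$, let $J_l$ be the closed interval with centre $\hat\eps_{2^{-l}}$ and half-length $18\,l\,2^l$. It contains $0$ once $18l\ge\log k$. So there is a least $\hat l$ for which $\bigcap_{l\ge\hat l}J_l$ is nonempty. Let $\tilde\eps$ be the point of this intersection nearest to $0$, and define
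\[
\delta^{\mathrm{ad}}=Y_I-\rho\min(\tilde\eps_+,\,b).
\]

\begin{theorem}\label{thm-ad}
(i) For every $k$, $\rho$ and $\boldsymbol\theta$, with $\kappa=\kappa(\boldsymbol\theta)$,
\[
E(\delta^{\mathrm{ad}}-\ty)^2\le C\Big[1+\rho^2\min\big\{\kappa^2\log^2(2+\kappa),\ \log k\big\}\Big].
\]
(ii) Let $\rho\ne0$. Let $K$ be larger than a constant depending only on $\rho$, and let $b_k\ge K\log K$. Suppose that an estimator has squared error risk at most $K$ whenever $\kappa(\boldsymbol\theta)\le1$. Then its risk is at least $c\rho^2K^2\log^2K$ at some $\boldsymbol\theta$ with $\kappa(\boldsymbol\theta)\le K$.
\end{theorem}

\begin{proof}
(i) Let $l_0$ be the least $l\ge1$ with $2^l\ge12\kappa$. For $l\ge l_0$, condition (\ref{cond}) holds with $h=2^{-l}$ and $A=1/12$. Theorem \ref{thm-main} gives $P(\eps_I\notin J_l)\le Ce^{-3l}$. Let $l_1$ be the least $l\ge l_0$ such that $\eps_I\in J_{l'}$ for all $l'\ge l$. It is almost surely finite, and $P(l_1=l)\le Ce^{-3l}$ for $l>l_0$. Since $\hat l\le l_1$, both $\tilde\eps$ and $\eps_I$ lie in $J_{l_1}$. Hence
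\[
E(\tilde\eps-\eps_I)^2\le C\,l_0^2\,4^{l_0}+C\sum_{l\geq1}l^24^le^{-3l}\le C\{1+\kappa^2\log^2(2+\kappa)\}.
\]
Projection on $[0,b]$ is a contraction, so
\[
|\min(\tilde\eps_+,b)-\eps_I|\le\min(|\tilde\eps-\eps_I|,\,b)+\operatorname{dist}(\eps_I,[0,b]).
\]
The last term has a bounded second moment by (\ref{basic}). Now use (\ref{decomp}).

(ii) In Lemma \ref{lem-low}, take $H=1$, $r=K/8$, $1+t^2=\frac19\log K$ and $s=K(1+t^2)$. Choose $M'$ with $1+M'^2\ge M+s$. Then $\kappa(\boldsymbol\theta)\le K$ on the support of $\Pi_r$, and $\kappa(\boldsymbol\theta)\le1$ when no population is raised. Moreover $s/r+t^2\le\log K$, and $|\tau_r|\ge|\rho|s/2$ for large $K$. The second inequality of (\ref{two}) gives
\[
\mathcal B_r+K^2\ge c\rho^2K^2\log^2K,
\]
and the result follows for large $K$.
\end{proof}

\section{Risk Comparisons of Estimators}

Consider the natural estimators $Y_I+d$, where $d$ may depend on $k$. Their bias is $d+\rho E\max_j\eps_j$ when all the mean vectors coincide, and it tends to $d$ when one population moves far ahead. Both situations occur in $\Theta_k^+$ and in every $\Theta_k(\psi)$. Since $E\max_j\eps_j\ge c\sqrt{\log k}$, the maximum squared error risk of these estimators is at least $c\rho^2\log k$ on each of these spaces. By Jensen's inequality, their maximum LINEX risk also tends to infinity when $\rho\neq0$.

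Table \ref{tab} gives the minimax risks for comparison. Its entries follow from Theorems \ref{thm-rate} and \ref{thm-conc}.

\begin{table}[ht]
\centering
\caption{Minimax risks for $\ty$ as $k\to\infty$, with $\rho\ne0$ fixed.}\label{tab}
\vspace{2mm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Parameter space & Order under squared error & LINEX\\
\hline
Unrestricted & $\log k$ & $\sim|a\rho|\sqrt{2\log k}$\\
Concordant, $\rho>0$ & $\log k$ & $\sim|a\rho|\sqrt{2\log k}$\\
Concordant, $\rho<0$ & $1$ & bounded\\
$\psi(t)=t^p$, $0<p<2$ & $1$ & bounded\\
$\psi(t)=t^2$ & $1$ & unbounded for some $a$\\
$\psi(t)=t^p$, $p>2$ & $(\log k)^{1-2/p}$ & unbounded for some $a$\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item[(1)] For $\rho>0$, knowing that the means are concordant does not change the leading term of the minimax LINEX risk. A natural estimator attains that term.
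\item[(2)] For $\rho<0$ and concordant means, $\delta_h$ reduces the maximum squared error risk of every natural estimator by a factor of order at least $\log k$.
\item[(3)] The estimator $\delta^{\mathrm{ad}}$ has the minimax order under squared error loss in each of the first five rows, without being told which row applies.
\end{itemize}
We have not tried to optimize the absolute constants. The results describe how the risk depends on $k$, and do not assert that $\delta_h$ or $\delta^{\mathrm{ad}}$ dominates $Y_I$ for a fixed $k$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Adapting to effective multiplicity in the winner's curse problem (2026). Preprint, arXiv:2612.38403.

Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. \emph{Quarterly Journal of Economics}, 139, 305--358.

Arshad, M., Abdalghani, O. and Meena, K. R. (2019). Estimation after selection from bivariate normal population using LINEX loss function. arXiv:1911.05422.

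Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24, 2524--2535.

Cohen, A. and Sackrowitz, H. (1982). Estimating the mean of the selected population. In \emph{Statistical Decision Theory and Related Topics III}, Vol.~1. Academic Press.

Dahiya, R. C. (1974). Estimation of the mean of the selected population. \emph{Journal of the American Statistical Association}, 69, 226--230.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics}, 32, 962--994.

Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association}, 106, 1602--1614.

Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Annals of Statistics}, 21, 1900--1925.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics}, 6, 135--170.

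Ignatiadis, N. and Wager, S. (2019). Covariate-powered empirical Bayes estimation. \emph{Advances in Neural Information Processing Systems}, 32.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 6, 47--69.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35, 454--466.

Mohammadi, Z. and Towhidi, M. (2017). Estimating the parameters of a selected bivariate normal population. \emph{Statistics and Probability Letters}, 122, 205--210.

Putter, J. and Rubinstein, D. (1968). On estimating the mean of a selected population. Technical Report 165, Department of Statistics, University of Wisconsin.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1, 157--163.

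Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: a Bayes and minimax approach. In \emph{Adaptive Statistical Procedures and Related Topics}, IMS Lecture Notes--Monograph Series, 8, 386--399.

Yeo, W. B. and David, H. A. (1984). Selection through an associated characteristic, with applications to the random effects model. \emph{Journal of the American Statistical Association}, 79, 399--405.

Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. \emph{Journal of the American Statistical Association}, 81, 446--451.

Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.

\endgroup
\end{document}
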